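# Escort Turbulence: SGD on the Escort Cross Entropy Can Need Exponential Time at Every Batch Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei et al. (2020) proposed the escort transform as a replacement for the softmax. With exponent $p=2$, it improves the rate of gradient descent on the cross entropy of one example from $1/t$ to linear. We show that this advantage can be reversed by an exponential margin when a linear classifier is trained on samples.

Let the inputs be standard Gaussian in $\mathbb R^d$, let the labels take a fixed number of values and depend on a fixed number of directions, and let the initial weights be isotropic Gaussian. For every $p\ge1$, stochastic gradient descent (SGD) on fresh batches then needs $e^{\Omega(d)}$ steps to beat the cross entropy of the best constant predictor by a constant. The learning rates and batch sizes are arbitrary, provided that each is chosen before its batch is seen. In a planar example with label noise, we also find the exact error floor over all prescribed schedules.

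The cause is a pole in the gradient, whose noise survives any amount of averaging ("escort turbulence"). On a well-specified instance of the lower bound, exact gradients approximately recover the true classifier in $O(\log d)$ steps. So do polynomial-size batches once the pole is truncated.

## 1 Introduction

A probabilistic classifier needs a map from logits to distributions, and the choice of map affects optimization. Mei et al. [10] studied the *escort transform*
$$\pi(a)=\frac{|\theta(a)|^p}{\sum_{b=1}^K|\theta(b)|^p},\qquad p\ge1 .$$
For one example with a one-hot label, gradient descent on the softmax cross entropy converges at rate $1/t$, which they call softmax damping. Their Theorem 5 gives a linear rate for the escort cross entropy (ECE) with $p=2$. That theorem treats the logits as free parameters, and the effect of the transform on generalization was left open.

We ask whether the advantage survives the simplest extension, in which the logits are affine in an input and gradients come from samples. One might expect small steps or large batches to make SGD track exact gradient descent. For ECE, neither does.

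We begin with a classifier in the plane whose labels are flipped with probability $\nu$. From a uniform initialization, the infimum of the expected excess loss over all prescribed learning rates, batch sizes and running times is exactly $2\nu(1-2\nu)$. Exact gradient descent converges linearly on the same problem.

Our main result concerns Gaussian inputs in dimension $d$, an isotropic initialization, and any labeling rule with a fixed number of classes and relevant directions. After $T$ steps on fresh batches, the alignment of the weights with those directions is $O(\sqrt{\log T/d})$. This is the order attained by the best of $T$ random guesses. The bound allows momentum, and it allows learning rates chosen with full knowledge of the past and of the target. By comparison, softmax SGD learns a halfspace to any fixed loss from $O(d)$ examples.

We trace the lower bound to one inequality: the escort gradient obeys the self-normalized bound of a symmetric random variable, even where the population gradient is far from zero. Finally, we give an instance of the lower bound on which exact or truncated gradients succeed. On that instance the failure cannot be blamed on the model class or the loss landscape.

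All proofs are in the appendix.

## 2 Illustrating Escort Turbulence with a Planar Classifier

For an input $x\in\mathbb R^d$, write $\bar x=(x,1)$. A weight matrix $U$ with rows $u_1,\dots,u_K\in\mathbb R^{d+1}$ gives logits $\theta(a)=\langle u_a,\bar x\rangle$. The loss on an example $(x,y)$ is $\ell=-\log\pi(y)$, and the population loss is $L(U)=\mathbb E\,\ell$. Differentiating gives
$$-\nabla_{u_a}\ell=p\,\gamma_a\,\bar x,\qquad \gamma_a:=\frac{\mathbf 1\{y=a\}-\pi(a)}{\theta(a)}. \tag{1}$$

The factor $1/\theta(a)$ is what removes damping in [10, Eq. (12)]. With a single example it is harmless, because the logit of the true class moves away from zero. In a batch of $B$ random examples, however, some true-class logit is typically of order $1/B$. That example contributes a term of order one to the batch *average*, however large $B$ is. We call this effect *escort turbulence*.

**Illustration** Take $K=p=2$ and $x\sim N(0,I_2)$, and restrict the weights to rotations:
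$$\theta(1)=x_1\cos\phi+x_2\sin\phi,\qquad \theta(2)=-x_1\sin\phi+x_2\cos\phi .$$
Labels are drawn from this model at $\phi=0$ and then flipped with probability $\nu\in(0,1/2)$. With $\rho=1-2\nu$, the population loss is
$$L(\phi)=2\log2-\rho\cos2\phi. \tag{2}$$
Gradient descent on (2) with step $1/4$ converges linearly to a global minimum, unless it starts at a maximum. Now replace $L'$ by the average of $\partial_\phi\ell$ over $B_t$ fresh examples.

**Theorem 1** (Exact error floor). *In this model, let $\phi_1$ be uniform on $[0,\pi)$. For all deterministic learning rates $\eta_t\ge0$ and batch sizes $B_t\ge1$, SGD satisfies*
$$\mathbb E\,L(\phi_t)-\min_\phi L(\phi)\ \ge\ 2\nu(1-2\nu)\qquad\text{for all }t\ge1 .$$
*The constant is sharp. It is approached with $B_t=1$ and $\eta_t=\eta$ by letting $t\to\infty$ and then $\eta\to0$.*

**Existing observations** De Brébisson and Vincent [3] studied the case $p=2$ as the spherical softmax, and added a small constant to the squared logits for numerical stability. Later theory has concentrated on reinforcement learning. Li et al. [8] proved an exponential lower bound for softmax policy gradient, and Liu et al. [9] proved linear convergence of exact policy gradient for $p=2$. Labbi et al. [7] remark that the escort guarantees do not extend to stochastic gradients. We know of no earlier lower bound for learning with ECE.

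It is classical that averages of Cauchy variables do not concentrate. Analyses of heavy-tailed SGD and of clipping, such as [13, 14], assume a finite noise moment of order above one, which (1) lacks. Polynomial guarantees for online SGD on high-dimensional Gaussian problems also assume moment bounds [1]. Exponential lower bounds such as [12] use targets whose exact gradients carry almost no information. In our setting the target can be a halfspace, and no noise is added to the algorithm.

## 3 An Exponential Lower Bound for Escort Cross Entropy

We now let $U$ be unconstrained.

**Assumption 1.** *The input is $x\sim N(0,I_d)$. The law of $y\in\{1,\dots,K\}$ given $x$ depends only on the projection of $x$ onto a subspace $V$ of dimension $k\ge1$. There are $K\ge2$ classes, each of probability at least $q>0$.*

The labels may be deterministic. In Sections 3 and 4 and their proofs, $c$ and $C$ denote positive constants that depend only on $(p,K,k,q)$.

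Let $P$ be the orthogonal projection of $\mathbb R^{d+1}$ onto $V\times\mathbb R$, the span of the relevant directions and the bias. The *alignment* of a row is
$$r(u):=\frac{\|Pu\|}{\|u-Pu\|},$$
with $r(u)=\infty$ if the denominator vanishes. A random row has alignment of order $d^{-1/2}$.

**Definition 1** (Linear gradient method). *Draw $U_0$ with independent $N(0,1/d)$ entries. At step $t\ge1$, the method holds weights $U_t$, chooses a finite batch size $B_t$, and draws $B_t$ fresh examples. Let $G_{t,a}$ be the batch average of (1) at $U_t$. The method is* linear *if*
$$u_{t,a}=\Lambda_{t,a}\Big(u_{0,a}+\sum_{s<t}\alpha_{t,s,a}\,G_{s,a}\Big), \tag{3}$$
*where the scalars $\Lambda_{t,a}\neq0$ are arbitrary and each scalar $\alpha_{t,s,a}$ is fixed before batch $s$ is drawn.*

The definition covers SGD with any history-dependent learning rates and batch sizes, with or without weight decay or row normalization. In particular, it covers rates proportional to the squared weight norm, the analogue of the rule in [10]. It also covers heavy-ball momentum, Nesterov momentum and iterate averaging with prescribed coefficients. It excludes clipping and Adam, which rescale a gradient after seeing it.

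**Theorem 2** (No better than random guessing). *Under Assumption 1, for every $p\ge1$, every linear gradient method, every $\delta\in(0,1]$ and every $T\ge1$,*
$$\Pr\Big(\max_{t\le T}\max_a\,r(u_{t,a})>\delta\Big)\le C\,T^2\exp(-c\,\delta^2d).$$

The batch sizes do not appear in the bound. Small alignment makes the predicted probabilities nearly independent of the label, which gives the following consequence. Here $\mathcal H(y)$ is the entropy of the label, and hence the loss of the best constant predictor.

**Corollary 1.** *In the setting of Theorem 2, for every $\varepsilon>0$ there is $c_\varepsilon>0$, independent of $d$ and of the method, with the following property. With probability at least $1-Ce^{-c_\varepsilon d}$, every iterate with $t\le e^{c_\varepsilon d}$ satisfies*
$$L(U_t)\ge\mathcal H(y)-\varepsilon,\qquad \mathbb E_{x,y}\,\pi(y)\le\max_a\Pr(y=a)+\varepsilon .$$

**Remark 1** (The exponent is sharp). Take $B_t=1$. As the learning rate grows, the new row becomes parallel to $\bar x$, and $\Pr(r(\bar x)>2\delta)\ge ce^{-C\delta^2d}$. Large enough rates therefore reach alignment $\delta$ within $Ce^{C\delta^2d}$ steps in expectation.

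**Comparison with the softmax** Let $K=2$, and let the label be the sign of $\langle v,x\rangle$ for a unit vector $v$. The softmax loss is convex in $U$, and its stochastic gradient has second moment at most $2(d+1)$. The logits $\pm M\langle v,x\rangle$ have softmax loss at most $1/M$. The standard regret bound [11, Lemma 14.1] therefore shows that averaged SGD from $U_0$, with batch size one and step $\eta$, has expected loss at most
$$\frac1M+\frac{2+M^2}{\eta T}+\eta(d+1).$$
Thus $O(d/\varepsilon^4)$ examples give loss $\varepsilon$.

The escort model can also represent this rule. The logits $1\pm\langle v,x\rangle$ give $\pi(y)>1/2$ almost surely. Yet by Corollary 1, ECE stays above $\log2-\varepsilon$ for exponentially many steps.

**Reusing a sample** Theorem 2 concerns fresh batches. On a fixed sample, the same pole confines full-batch gradient flow, and the confinement tightens as the sample grows.

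**Proposition 1.** *Under Assumption 1, fix $U_0$ and draw $n\ge2$ examples. With probability at least $1-K/n$, the following holds. If $U$ is joined to $U_0$ by a continuous path on which the training loss is defined and finite, then for all $a$,*
$$\min\{r(u_a),1\}\le C\Big(r(u_{0,a})+\frac{d\log n}{n}\Big).$$

## 4 Self-Normalization: An Underlying Explanation

Every symmetric random variable $X$ satisfies $\mathbb E\exp(\lambda X-\lambda^2X^2/2)\le1$ for all $\lambda$. Inequalities of this form underlie the theory of self-normalized processes [4]. A variable with finite variance and nonzero mean cannot satisfy one. For small $\lambda$, its mean contributes a term of order $|\lambda|$, while the penalty has order $\lambda^2$.

A Cauchy tail changes this balance, because the penalty then has order $|\lambda|$ too. With a large enough constant, the penalty absorbs any bounded drift.

**Lemma 1** (Self-normalized inequality). *Under Assumption 1 there is $A=A(p,K,k,q)$ such that, for every $U$ and every row $a$ with $r(u_a)\le1$,*
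$$\mathbb E\exp\big(\gamma_a\langle\lambda,\bar x\rangle-A\|\lambda\|^2\gamma_a^2\big)\le1\qquad\text{for all }\lambda\in\mathbb R^{d+1}.$$

No condition is placed on the other rows. For a batch, Lemma 1 leads to the next bound. It is a version, uniform in $U$, of the sub-Gaussian behavior of self-normalized sums found by Giné, Götze and Mason [5].

**Lemma 2** (Batching does not amplify the signal). *In the setting of Lemma 1, let $P_E$ project onto a fixed subspace of dimension at most $k+2$. Let $(\gamma_i,\bar x_i)_{i\le B}$ be independent copies of $(\gamma_a,\bar x)$. For all $B\ge1$ and $M>0$,*
$$\Pr\Big(\Big\|P_E\sum_i\gamma_i\bar x_i\Big\|^2>M\sum_i\gamma_i^2\Big)\le Ce^{-cM}.$$

The component of $\sum_i\gamma_i\bar x_i$ in directions that affect neither the label nor the logits has squared norm about $d\sum_i\gamma_i^2$. So the useful part of the gradient is typically a fraction $O(d^{-1/2})$ of the whole, at every batch size. This rules out large steps. Lemma 1 rules out the accumulation of small steps, by making a power of the alignment a supermartingale up to an exponentially small error.

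## 5 Exact and Truncated Gradients

We now show that sampling alone can be responsible for the lower bound. Take $p=2$ and $K=4$. Let $v_1,\dots,v_4$ be orthonormal, and draw labels from the escort model itself:
$$x\sim N(0,I_d),\qquad \Pr(y=a\mid x)=\frac{\langle v_a,x\rangle^2}{\sum_b\langle v_b,x\rangle^2}. \tag{4}$$
Draw $U_0$ as in Definition 1, normalize its rows, and iterate
$$u_a\leftarrow\frac{u_a+G_a/4}{\|u_a+G_a/4\|}. \tag{5}$$
If $G_a$ is a batch average of (1), then (5) is a linear gradient method and Theorem 2 applies. We compare this with exact gradients, and with gradients of the truncated loss
$$\ell_\kappa:=\log\|\theta\|_2^2-\log\max\{\theta(y)^2,\kappa^2\}.$$

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that the following holds on instance (4) for all large $d$. With probability at least $1-\varepsilon$, some iterate of (5) within $C_\varepsilon\log d$ steps has every row $u_a$ within distance $\varepsilon$ of $\pm(v_a,0)$, if either*

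- *(exact gradients) $G_a=-\nabla_{u_a}L$; or*
- *(truncated gradients) $G_a$ averages $-\nabla_{u_a}\ell_\kappa$ over a fresh batch of size $B$, where $1/\kappa$ and $B$ are suitable polynomials in $d$.*

On this instance, the number of steps is logarithmic in $d$ for an infinite batch and exponential in $d$ for every finite one.

**Remark 2.** Truncation preserves the linear rate of [10, Theorem 5] when $\kappa$ is below the initial value of $|\theta(y)|$, since $|\theta(y)|$ does not decrease in that setting. However, $\kappa$ cannot be negligibly small. While the rows are unit vectors with alignment at most $1$, an example activates the truncation with probability at most $2K\kappa$. By coupling with the untruncated run, (5) reaches alignment $\delta\le1$ within $n$ examples with probability at most $2Kn\kappa+Cn^2e^{-c\delta^2d}$.

## 6 Conclusion and Future Work

The factor that removes softmax damping also gives the escort gradient a Cauchy tail. For linear classifiers with Gaussian inputs and isotropic initialization, this reduces every linear gradient method to the speed of random search. A guarantee for ECE in this setting needs a further ingredient, such as truncation.

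Our results do not cover hidden layers, so they do not conflict with the MNIST experiments in [10]. They also leave open initializations dominated by the bias, Adam, and large discrete steps on a reused sample. Corollary 1 bounds predicted probabilities, and does not bound the accuracy of the most probable class. Finally, it would be useful to know whether truncated ECE can match the sample complexity of the softmax.

# Appendix

Appendices A to D follow the order of Sections 2 to 5. Appendix B uses Lemmas 1 and 2, whose proofs in Appendix C do not depend on it.

Throughout, $\zeta=P\bar x$, and $\varphi$ is the standard normal density. We identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}$. We twice use the following bound for a possibly degenerate Gaussian variable $Y$ of arbitrary mean:
$$\mathbb EY^2\ge1\quad\Longrightarrow\quad\Pr(|Y|\le s)\le2s\ \text{ for all } s>0. \tag{6}$$
To see this, assume $s\le1/2$. Either the standard deviation of $Y$ is at least $1/2$, or its mean has absolute value at least $\sqrt3/2$. In both cases its density on $[-1/2,1/2]$ is at most $1$.

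## A Proofs for Section 2 (Planar Classifier)

*Proof of Theorem 1.* Let $\beta$ be the polar angle of $x$ if $y=1$, and that angle minus $\pi/2$ if $y=2$. Modulo $\pi$, the variable $\beta$ has density $(1+\rho\cos2\beta)/\pi$, and
$$\ell=-\log\cos^2(\beta-\phi),\qquad -\partial_\phi\ell=2\tan(\beta-\phi).$$
Equation (2) follows from the Fourier series
$$-\log\cos^2z=2\log2+2\sum_{j\ge1}\frac{(-1)^j}{j}\cos2jz .$$

Put $w=e^{2i(\beta-\phi)}$, so that $i\tan(\beta-\phi)=(w-1)/(w+1)$. Relative to the uniform law on the circle, $w$ has density
$$1+\tfrac\rho2\big(we^{2i\phi}+\bar we^{-2i\phi}\big).$$
For $s\ge0$, the function $\exp(s(w-1)/(w+1))$ is bounded and analytic in the unit disk, with Taylor series $e^{-s}(1+2sw+\cdots)$. Its boundary Fourier coefficients are its Taylor coefficients. Hence
$$\mathbb E\,e^{is\tan(\beta-\phi)}=e^{-s}\big(1+s\rho e^{-2i\phi}\big).$$

With $s=4\eta_t$ and $B=B_t$, independence within the batch gives
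$$\mathbb E\big[e^{2i\phi_{t+1}}\mid\phi_t\big]=e^{2i\phi_t}e^{-s}\Big(1+\frac{s\rho}{B}e^{-2i\phi_t}\Big)^B. \tag{7}$$
Let $m_t=\mathbb Ee^{2i\phi_t}$, so $m_1=0$. Expand (7), bound the nonconstant binomial terms by their moduli, and use convexity of the exponential:
$$|m_{t+1}|\le e^{-s}\big(|m_t|+e^{s\rho}-1\big)\le e^{-s}|m_t|+(1-e^{-s})\rho .$$
Thus $|m_t|\le\rho$ for all $t$. The expected excess loss is $\rho(1-\operatorname{Re}m_t)\ge\rho(1-\rho)=2\nu(1-2\nu)$.

For $B=1$, (7) gives $m_{t+1}=e^{-s}(m_t+s\rho)$. With a constant step, $m_t\to\rho s/(e^s-1)$, which tends to $\rho$ as $s\to0$. $\square$

## B Proofs for Section 3 (Lower Bound)

*Proof of Theorem 2.* It suffices to treat one row $a$, whose index we drop. Chi-squared tail bounds give $\Pr(r(u_0)>\delta/2)\le Ce^{-c\delta^2d}$. We condition on an initialization with $r(u_0)\le\delta/2$.

Let $t_*$ be the first time with $r(u_t)>\delta$. Fix $t\le T$ and define the partial sums
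$$w_1=u_0,\qquad w_{s+1}=w_s+\alpha_{t,s}G_s\quad(s<t).$$
By (3), $r(w_t)=r(u_t)$. We will show that
$$\Pr(t_*=t)\le C\,t\,e^{-c\delta^2d}. \tag{8}$$
Summing (8) over $t$ and over the rows proves the theorem.

**Step 1: decomposing an update.** Condition on everything determined before batch $s$ is drawn. Suppose that $s<t_*$ and $r:=r(w_s)\le\delta$. Then $r(u_s)\le1$, so Lemmas 1 and 2 apply to batch $s$.

Divide $w_s$ and $w_{s+1}$ by $\|w_s-Pw_s\|$. After this scaling,
$$w_s=m+e,\qquad w_{s+1}-w_s=\Delta:=h\sum_i\gamma_i\bar x_i .$$
Here $m=Pw_s$ has norm $r$, the unit vector $e$ satisfies $Pe=0$, and the scalar $h$ is fixed by the conditioning.

Let $F\subset\mathbb R^d$ be the space of vectors orthogonal to $V$, to $e$, and to all rows of $U_s$. Its dimension is at least $d-k-K-1$. Define
$$S=P\Delta,\qquad S_e=\langle e,\Delta\rangle,\qquad Q=h^2\sum_i\gamma_i^2,\qquad R=\|P_F\Delta\|^2 .$$
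Dropping the remaining components from the denominator gives
$$r(w_{s+1})^2\le\frac{\|m+S\|^2}{(1+S_e)^2+R}. \tag{9}$$

The vectors $P_Fx_i$ are independent of all the $\gamma_i$. Given the $\gamma_i$, the variable $R$ is therefore distributed as $Q$ times a chi-squared variable with $\dim F$ degrees of freedom.

Put $\epsilon=\delta/100$. Call the step *good* if
$$R\ge Qd/2\qquad\text{and}\qquad\|S\|^2+S_e^2\le\epsilon^2Qd/2 .$$
By the chi-squared lower tail and Lemma 2, the step is bad with conditional probability at most $Ce^{-c\delta^2d}$. On a good step, $\|S\|^2+S_e^2\le\epsilon^2R$.

**Step 2: small alignment or a large update.** On a good step,
$$(1+S_e)^2+R\ge1-2\epsilon\sqrt R+R\ge1-2\epsilon^2+R/2 .$$
By (9),
$$r(w_{s+1})\le\frac{r}{\sqrt{1-2\epsilon^2+R/2}}+\sqrt2\,\epsilon .$$
If $r\le\delta/2$ or $R>1/4$, the right side is at most $0.96\,\delta$.

**Step 3: the remaining case.** Consider a good step with $r>\delta/2$ and $R\le1/4$. The quantity $z=2S_e+R$ satisfies $|z|\le0.26$, so $\log(1+z)\ge z-z^2$. Moreover,
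$$z^2\le(8\epsilon^2+1/2)R,\qquad \|S\|^2/r^2\le4\epsilon^2R/\delta^2 .$$
Taking logarithms in (9) gives
$$\log\frac{r(w_{s+1})^2}{r^2}\le\frac{2\langle m,S\rangle+\|S\|^2}{r^2}-z+z^2\le\langle\lambda,\Delta\rangle-\frac R4\le\langle\lambda,\Delta\rangle-\frac{Qd}{8},$$
where $\lambda=2m/r^2-2e$. This vector is fixed by the conditioning, and $\|\lambda\|^2\le20/\delta^2$.

Set $N=\delta^2d/(160A)$, so that $AN^2\|\lambda\|^2\le Nd/8$. Apply Lemma 1 to each example with the vector $Nh\lambda$, and multiply over the batch. This gives
$$\mathbb E\exp\big(N\langle\lambda,\Delta\rangle-NQd/8\big)\le1 .$$
Combining this with Step 2, we obtain in all cases
$$\mathbb E\Big[\big(r(w_{s+1})/\delta\big)^{2N}\mathbf 1\{\text{step }s\text{ is good}\}\Big]\le(r/\delta)^{2N}+0.96^{2N}. \tag{10}$$

**Step 4: stopping.** Stop at the first index $s$ at which $s=t$, or $s=t_*$, or $r(w_s)>\delta$, or step $s-1$ was bad. Let $\Psi=0$ if a bad step occurred. Otherwise let $\Psi=(r(w_s)/\delta)^{2N}$ at the stopping index. Iterating (10) gives
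$$\mathbb E\Psi\le2^{-2N}+t\cdot0.96^{2N}.$$
A bad step occurs before stopping with probability at most $Cte^{-c\delta^2d}$.

Suppose that $t_*=t$ and no bad step occurs. Then $r(w_s)>\delta$ at the stopping index, whether that index is $t$ or earlier. Hence $\Psi>1$, and Markov's inequality proves (8). $\square$

*Proof of Corollary 1.* Suppose all rows have alignment at most $\delta$. Let $\theta^\perp$ and $\pi^\perp$ be the logits and probabilities given by the rows $u_a-Pu_a$. They are independent of $(\zeta,y)$.

Put $\sigma=\max_a\|u_a-Pu_a\|$. Then $\|\theta-\theta^\perp\|_p\le K\delta\sigma\|\zeta\|$. Also $\|\theta^\perp\|_p\ge\sigma|g|$ for a standard normal $g$ independent of $\zeta$. Since $\pi(a)^{1/p}=|\theta(a)|/\|\theta\|_p$,
$$|\pi(a)-\pi^\perp(a)|\le 2p\,\frac{\|\theta-\theta^\perp\|_p}{\|\theta^\perp\|_p}\le\frac{2pK\delta\|\zeta\|}{|g|}.$$
Using $\min\{1,z\}\le\sqrt z$ and $\mathbb E|g|^{-1/2}<\infty$, we get $\mathbb E|\pi(y)-\pi^\perp(y)|\le C\sqrt\delta$.

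Write $q_a=\Pr(y=a)$. By independence, $\mathbb E\pi^\perp(y)\le\max_aq_a$ and $\mathbb E[\pi^\perp(y)/q_y]=1$. Therefore $\mathbb E\pi(y)\le\max_aq_a+C\sqrt\delta$. The inequality $\log z\le z-1$ also gives
$$L(U)\ge\mathcal H(y)+1-\mathbb E[\pi(y)/q_y]\ge\mathcal H(y)-C\sqrt\delta .$$
Choose $\delta\le1$ with $C\sqrt\delta\le\varepsilon$, and apply Theorem 2 with $c_\varepsilon=c\delta^2/3$. $\square$

*Proof of Proposition 1.* The true-class logit of a training example cannot vanish along the path, so it keeps its sign. Hence the set
$$\big\{(x,y):\ y=a,\ \mathbf 1\{\langle u_a,\bar x\rangle>0\}\ne\mathbf 1\{\langle u_{0,a},\bar x\rangle>0\}\big\}$$
contains no training example. As $u_a$ varies, these sets form a class of VC dimension at most $d+1$. By [2], with probability at least $1-1/n$, every set in such a class that misses the sample has probability at most $Cd\log n/n$.

Given $(\zeta,y)$, the logit $\langle u,\bar x\rangle$ is Gaussian with mean $\langle Pu,\zeta\rangle$ and standard deviation $\|u-Pu\|$. Let $f_u$ be its conditional probability of being positive. Then $\mathbb E|f_{u_{0,a}}-\frac12|\le r(u_{0,a})$, and so
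$$\mathbb E\big[\mathbf 1\{y=a\}\,|f_{u_a}-\tfrac12|\big]\le r(u_{0,a})+Cd\log n/n .$$
By (6), $|\langle Pu_a,\zeta\rangle|\ge(q/4)\|Pu_a\|$ except with probability $q/2$. The left side is therefore at least $c\min\{r(u_a),1\}$. A union bound over $a$ completes the proof. $\square$

## C Proofs for Section 4 (Self-Normalization)

Scaling all of $U$ leaves $\pi$ unchanged and rescales $\gamma:=\gamma_a$. This affects neither lemma. We may therefore assume that $e:=u_a-Pu_a$ is a unit vector. Write
$$Z:=\theta(a)=g+\mu,\qquad g=\langle e,x\rangle,\qquad\mu=\langle Pu_a,\zeta\rangle .$$
Then $\mathbb E\mu^2=r(u_a)^2\le1$.

Let $\mathcal G$ be generated by $y$ and $x-ge$. Since $e\perp V$, the variable $g$ is independent of $\mathcal G$. Thus $Z$ has conditional density $\varphi(z-\mu)$.

The vector of the other logits has the form $Zb+b'$. Here $b$ is deterministic, and $b'$ is a $\mathcal G$-measurable Gaussian vector. Consequently,
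$$\gamma=\frac{H(Z)}{Z},\qquad H(z):=\mathbf 1\{y=a\}-\frac1{1+\|b+b'/z\|_p^p}.$$
The function $H$ is $\mathcal G$-measurable, and $|H|\le1$.

**Lemma 3** (Heavy tail and cancellation). *For all $\tau\in(0,1]$,*
$$\text{(a)}\quad\Pr(|\gamma|\ge c/\tau)\ge c\tau,\qquad\qquad\text{(b)}\quad\big|\mathbb E[\gamma\mathbf 1\{|Z|>\tau\}\mid\mathcal G]\big|\le C .$$

*Proof.* **First part.** Fix a number $z$ with $0<|z|\le\tau$, and consider the Gaussian vector $Y=b+b'/z$.

- Suppose some coordinate of $Y$ has second moment at least $1$. By (6), $\|Y\|_p\ge q/8$ except with probability $q/4$. When this holds and $y=a$, we have $|H(z)|\ge c$.
- Otherwise $\mathbb E\|Y\|_p\le K$, so $\|Y\|_p\le4K/q$ except with probability $q/4$. When this holds and $y\ne a$, we have $|H(z)|\ge c$.

Also $|\mu|\le2/\sqrt q$ except with probability $q/4$. In either case, with probability at least $q/2$ we have both $|H(z)|\ge c$ and $\varphi(z-\mu)\ge c$. Hence
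$$\Pr\big(|Z|\le\tau,\ |H(Z)|\ge c\big)=\int_{-\tau}^{\tau}\mathbb E\big[\varphi(z-\mu)\mathbf 1\{|H(z)|\ge c\}\big]\,dz\ge cq\tau .$$
On this event $|\gamma|\ge c/\tau$, which proves (a).

**Second part.** We first show that
$$\int_0^\infty\frac{|H(z)-H(-z)|}{z}\,dz\le2p+4. \tag{11}$$
This is trivial if $b'=0$. Otherwise put $\hat b=b'/\|b'\|_p$ and $\psi(s)=1/(1+\|b+s\hat b\|_p^p)$. The substitution $s=\|b'\|_p/z$ turns the integral into
$$\int_0^\infty|\psi(s)-\psi(-s)|\,\frac{ds}{s}.$$
The function $\psi$ is $p$-Lipschitz, so the range $s\le1$ contributes at most $2p$.

Let $s_0$ minimize $\|b+s\hat b\|_p$. The triangle inequality gives $|s-s_0|\le2\|b+s\hat b\|_p$. Thus $\psi(s)\le\min\{1,2/|s-s_0|\}$, and $\int\psi^2\le8$. By Cauchy–Schwarz, $\int_{|s|>1}\psi(s)\,ds/|s|\le4$. This proves (11).

Pairing $z$ with $-z$, the left side of (b) is at most
$$\int_0^\infty\frac{|H(z)-H(-z)|}{z}\,dz+\int_0^\infty\frac{|\varphi(z-\mu)-\varphi(-z-\mu)|}{z}\,dz .$$
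Splitting the second integral at $z=1$ bounds it by $2\sup|\varphi'|+1$. $\square$

*Proof of Lemma 1.* Assume $\lambda\ne0$. Put
$$\xi=\langle\lambda,\bar x\rangle/\|\lambda\|,\qquad \epsilon=A^{-1/2},\qquad \tau=\|\lambda\|\sqrt A,\qquad X=\tau\gamma .$$
We must show that $\mathbb E\,e^{\epsilon X\xi-X^2}\le1$ for all $\tau>0$, once $\epsilon\le1/4$ is small enough.

Let $\bar\tau=\min\{\tau,1\}$ and $J=\min\{1,\tau^2/Z^2\}$. Since $|X|\le\tau/|Z|$,
$$X^2e^{-X^2/2}\le J,\qquad\big|Xe^{-X^2}-X\mathbf 1\{|Z|>\tau\}\big|\le J .$$
Combine these with $e^v\le1+v+v^2e^{|v|}$ and $\epsilon|X\xi|\le(X^2+\epsilon^2\xi^2)/2$. We obtain
$$
\begin{aligned}
e^{\epsilon X\xi-X^2}&\le e^{-X^2}+\epsilon\xi Xe^{-X^2}+\epsilon^2\xi^2e^{\epsilon^2\xi^2/2}J\\
&\le e^{-X^2}+\epsilon\xi X\mathbf 1\{|Z|>\tau\}+C\epsilon\,e^{\xi^2/8}J .
\end{aligned}\tag{12}
$$

Write $\xi=\omega g+\xi_0$, where $\omega$ is deterministic and $|\omega|\le1$. The variable $\xi_0$ is $\mathcal G$-measurable and Gaussian, with $\mathbb E\xi_0^2\le1$. We bound the three terms of (12) in expectation.

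*First term.* Lemma 3(a), applied at $\bar\tau$, gives $\mathbb Ee^{-X^2}\le1-c\bar\tau$.

*Second term.* We have $\gamma\xi=\omega H(Z)+\gamma(\xi_0-\omega\mu)$ and $\mathbb E|\xi_0-\omega\mu|\le2$. For $\tau\le1$, Lemma 3(b) therefore gives
$$\big|\mathbb E[\xi X\mathbf 1\{|Z|>\tau\}]\big|\le C\tau .$$
For $\tau>1$, the same quantity is at most $\mathbb E|\xi|\le1$.

*Third term.* We have $e^{\xi^2/8}\le e^{g^2/4}e^{\xi_0^2/4}$ and $\mathbb Ee^{\xi_0^2/4}\le C$. The function $e^{g^2/4}\varphi(g)$ is bounded and integrable, and $\int\min\{1,\tau^2/z^2\}\,dz=4\tau$. Conditioning on $\mathcal G$ gives $\mathbb E[e^{\xi^2/8}J]\le C\bar\tau$.

The expectation of (12) is thus at most $1-(c-C\epsilon)\bar\tau$, where $c$ and $C$ do not depend on $\epsilon$. Choosing $\epsilon\le c/C$ completes the proof. $\square$

*Proof of Lemma 2.* Write $S=P_E\sum_i\gamma_i\bar x_i$, $Q=\sum_i\gamma_i^2$ and $D=k+2$.

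**Small batches.** By Cauchy–Schwarz, $\|S\|^2\le Q\sum_i\|P_E\bar x_i\|^2$. Since $\mathbb E\exp(\|P_E\bar x\|^2/8)\le C$, the probability in question is at most $C^Be^{-M/8}$. This is at most $e^{-M/16}$ when $B\le c_0M$, for a small constant $c_0$.

**Large batches.** Suppose $B>c_0M$. Set $\tau=c_0M/B$ and $Q_0=(c/\tau)^2$, with $c$ from Lemma 3(a). Then
$$\Pr(Q<Q_0)\le(1-c\tau)^B\le e^{-cc_0M}.$$
Next, $|\gamma|\le1/|Z|$ and the density of $Z$ is at most $1$. For $W\ge1$ this gives
$$\Pr(Q>WQ_0)\le B\,\mathbb E\min\Big\{1,\frac{\gamma^2}{WQ_0}\Big\}\le\frac{4B}{\sqrt{WQ_0}}\le\frac{CM}{\sqrt W}.$$

For the intermediate range we use the method of mixtures [4]. Lemma 1 gives $\mathbb E\exp(\langle\lambda,S\rangle-A\|\lambda\|^2Q)\le1$ for $\lambda\in E$. Integrating over $\lambda\sim N(0,I_E/(2AQ_0))$ yields
$$\mathbb E\Big[\Big(\frac{Q_0}{Q_0+Q}\Big)^{D/2}\exp\Big(\frac{\|S\|^2}{4A(Q_0+Q)}\Big)\Big]\le1 .$$
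By Markov's inequality,
$$\Pr\big(Q_0\le Q\le WQ_0,\ \|S\|^2>MQ\big)\le(2W)^{D/2}e^{-M/(8A)}.$$
With $W=e^{M/(8AD)}$, each of the three probabilities is at most $Ce^{-cM}$. $\square$

## D Proofs for Section 5 (Exact and Truncated Gradients)

*Proof of Theorem 3.* The iteration starts near a saddle point and leaves along its most unstable directions, a mechanism familiar from [6]. Those directions lie along an invariant set that leads to the true classifier.

**Step 1: reduction to fixed dimension.** Write $u_a=m_a+n_a$ with $m_a=Pu_a$, and let $\Gamma$ be the Gram matrix of the $n_a$. We have
$$L=\mathbb E\log\|\theta\|^2-\sum_a\mathbb E\big[\mathbf 1\{y=a\}\log\theta(a)^2\big]. \tag{13}$$
Given $(\zeta,y)$, the vector $\theta$ is Gaussian with mean $(\langle m_a,\zeta\rangle)_a$ and covariance $\Gamma$. Differentiating its density shows that $L$ is a smooth function of $(m,\Gamma)$ for $\Gamma\succ0$. This function does not depend on $d$.

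In particular, exact gradient steps keep the $n_a$ in their initial span. Let $e_1,\dots,e_4$ be the Gram–Schmidt basis of that span. In this basis, (5) is a map $\Phi$ on a product of four spheres, and $\Phi$ does not depend on $d$.

Let $U_*$ have rows $e_a$. Near $U_*$ we use as coordinates the biases, the numbers $m_{ab}=\langle u_a,v_b\rangle$, and the numbers $n_{ab}=\langle u_a,e_b\rangle$ for $a\ne b$. Let $X_0$ be the initial coordinate vector. The variables $\sqrt d\,m_{aa}$ converge in law to standard normals, and all coordinates are of order $d^{-1/2}$ in probability. So there are $c_1,C_1>0$ such that, for large $d$ and with probability at least $1-\varepsilon/2$,
$$\|X_0\|\le C_1d^{-1/2},\qquad|m_{aa}|\ge c_1d^{-1/2}\ \text{ for all }a. \tag{14}$$
We work on this event. Changing the signs of the $v_a$ leaves (4) unchanged, so we may assume $m_{aa}>0$.

**Step 2: the saddle.** We use two facts. Weighting a standard normal $g$ by $g^2$ changes the law of $g^2$ from $\chi_1^2$ to $\chi_3^2$. Also, $\mathbb E\log\chi^2_{j+2}-\mathbb E\log\chi^2_j=2/j$. For independent standard normals $g_1,\dots,g_4$, these facts give
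$$\mathbb E[(g_1^2-1)\log g_1^2]=2,\qquad\mathbb E\Big[(g_1^2-1)(g_2^2-1)\log\sum_jg_j^2\Big]=\frac13-\frac12=-\frac16 .$$

Consider the first term of (13). The vector $\theta$ is Gaussian with $\mathbb E\theta(a)^2=1$, and its off-diagonal covariances are $n_{ab}+n_{ba}$ to first order. Expand its density around the standard one. Terms that are odd in some coordinate integrate to zero. The contribution of each squared mean cancels that of the equal reduction in variance. To second order, what remains is $-\frac1{12}\sum_{a<b}(n_{ab}+n_{ba})^2$.

For the other terms, we have $\mathbb E\log(g+\mu)^2=\mathbb E\log g^2+\mu^2+O(\mu^4)$ and $\|n_a\|^2=1-\|m_a\|^2$. To second order and up to a constant, the $a$-th summand is therefore
$$-\tfrac14\|m_a\|^2+\mathbb E\big[\mathbf 1\{y=a\}\langle m_a,\zeta\rangle^2\big].$$
Under (4), the matrix $\mathbb E[\mathbf 1\{y=a\}\zeta\zeta^\top]$ is diagonal. Its entries are $1/2$ along $v_a$, $1/6$ along each other $v_b$, and $1/4$ along the bias. Hence
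$$L=L(U_*)-\frac14\sum_am_{aa}^2+\frac1{12}\sum_{a\ne b}m_{ab}^2-\frac1{12}\sum_{a<b}(n_{ab}+n_{ba})^2+O(\|X\|^3).$$

The radial derivatives $\langle\nabla_{u_a}L,u_a\rangle=2(\mathbb E\pi(a)-\frac14)$ also vanish at $U_*$. So $U_*$ is a fixed point of $\Phi$, with symmetric Jacobian $\mathsf J=I-\frac14\nabla^2L$ in our coordinates. Its eigenvalue on the coordinates $m_{aa}$ is $\lambda=9/8$. All its other eigenvalues lie in $[23/24,13/12]$.

**Step 3: an invariant set.** Let $\mathcal M$ be the set of matrices with rows
$$u_a=v_a\cos\phi_a+e_a\sin\phi_a,\qquad\phi_a\in(0,\pi/2).$$
On $\mathcal M$ the logits are independent standard normals. Thus the first term of (13) has gradient $u_a/2$ in row $a$, and the radial derivatives of $L$ vanish.

The $a$-th summand of (13) depends only on $u_a$. It is unchanged when the component of $u_a$ outside $\operatorname{span}(v_a,e_a)$ is negated, so on $\mathcal M$ its gradient lies in that span. Therefore (5) acts separately on each angle, by
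$$\phi\mapsto\phi+\arctan\big(h'(\phi)/4\big),$$
where $h(\phi)$ is the value of the summand.

Use polar coordinates in the plane of $(v_a,e_a)$. For independent $R\sim\chi^2_2$ and $W\sim\chi^2_3$,
$$h(\phi)=\text{const}+\frac1\pi\int_{-\pi/2}^{\pi/2}\omega(\beta)\log\cos^2(\beta-\phi)\,d\beta,\qquad\omega(\beta)=\mathbb E\frac{R\cos^2\beta}{R\cos^2\beta+W}.$$
Since $\mathbb E[R/W]=2$, we have $-2\sin2\beta\le\omega'(\beta)<0$ on $(0,\pi/2)$. The function $\omega$ is even and $\pi$-periodic, so
$$h'(\phi)=\frac1\pi\int_0^{\pi/2}\omega'(\beta)\log\frac{\cos^2(\beta-\phi)}{\cos^2(\beta+\phi)}\,d\beta .$$

The logarithm is positive. If $\omega'$ is replaced by $-2\sin2\beta$, the Fourier series in Appendix A evaluates the right side as $-2\sin2\phi$. Hence
$$-2\sin2\phi\le h'(\phi)<0\qquad\text{on }(0,\pi/2).$$
Each angle therefore decreases and stays positive. So $\mathcal M$ is invariant, and the angles tend to $0$ uniformly on compact subsets of $\mathcal M$.

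**Step 4: the iteration follows $\mathcal M$.** Let $\tilde X_0\in\mathcal M$ have the same coordinates $m_{aa}$ as $X_0$, and all other coordinates zero. Put $X_s=\Phi^s(X_0)$ and $\tilde X_s=\Phi^s(\tilde X_0)$. For a small constant $\varrho>0$, let $t_0=\Theta(\log d)$ be the largest integer with $C_1d^{-1/2}\lambda^{t_0}\le\varrho$.

Since $\Phi(X)=\mathsf JX+O(\|X\|^2)$, induction gives
$$\|X_s\|,\ \|\tilde X_s\|\le2\varrho\lambda^{s-t_0}\quad(s\le t_0),\qquad\tilde X_{t_0}=\lambda^{t_0}\tilde X_0+O(\varrho^2).$$
By (14), for small enough $\varrho$ the point $\tilde X_{t_0}$ lies in a compact subset of $\mathcal M$ that does not depend on $d$.

The difference $\Delta_s=X_s-\tilde X_s$ satisfies
$$\Delta_{s+1}=\mathsf J\Delta_s+O\big(\varrho\lambda^{s-t_0}\|\Delta_s\|\big),$$
and $\Delta_0$ has no component in the top eigenspace of $\mathsf J$. Put $D_s=\lambda^{t_0-s}\|\Delta_s\|$. Then $D_s\le4\varrho$ and
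$$D_s\le\varrho\Big(\frac{26}{27}\Big)^s+C\varrho\sum_{j<s}\lambda^{j-t_0}D_j .$$
Let $\bar D=\max_{t_0/2\le s\le t_0}D_s$. Splitting the sum at $t_0/2$ gives $\bar D\le o(1)+8C\varrho\bar D$ as $d\to\infty$. For small $\varrho$, it follows that $\|\Delta_{t_0}\|\to0$.

By Step 3, a number of further steps that does not depend on $d$ brings all angles of $\tilde X_s$ below $\varepsilon/4$. The map $\Phi$ is uniformly continuous near these orbit segments. For large $d$, every row of the exact iterate is then within $\varepsilon/2$ of $(v_a,0)$. This proves the first claim. It also shows that $\Gamma\succeq c_2I$ along the exact trajectory, for some $c_2>0$ independent of $d$.

**Step 5: truncated gradients.** The loss is a fixed smooth function of $(m,\Gamma)$. So the exact update (5), viewed on $\mathbb R^{4\times(d+1)}$, is Lipschitz on balls of fixed radius around the exact iterates, with a constant independent of $d$. Over $O(\log d)$ steps, gradient errors are amplified by at most $d^{C_2}$ for some constant $C_2$. It suffices to make each error at most $d^{-C_2-1}$ within those balls.

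For the bias, note that $\ell-\ell_\kappa=2\log_+(\kappa/|\theta(y)|)$, and that this function of $\theta(y)$ has integral $4\kappa$. Differentiating the conditional Gaussian density of $\theta(y)$ gives
$$\|\nabla L-\nabla\mathbb E\ell_\kappa\|=O(\kappa).$$

For the variance, we have $\|\nabla\ell_\kappa\|\le2\|\bar x\|(1/\kappa+1/\|\theta\|)$. The vector $\theta$ has a bounded density on $\mathbb R^4$, so $\mathbb E\|\theta\|^{-3}$ is bounded. Hölder's inequality then gives $\mathbb E\|\nabla\ell_\kappa\|^2=O(d/\kappa^2)$. This locally uniform bound also justifies $\mathbb E\nabla\ell_\kappa=\nabla\mathbb E\ell_\kappa$.

Take $\kappa=d^{-C_2-2}$ and $B=\lceil d^{4C_2+8}\rceil$. By Chebyshev's inequality, each step has error above $d^{-C_2-1}$ with conditional probability $O(1/d)$. A union bound over the $O(\log d)$ steps completes the proof. $\square$
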